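# How many clauses is a hyperedge worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the bicoloring of random hypergraphs with random K-SAT. In the replica symmetric approximation at zero temperature, one hyperedge acts as two clauses. We prove that at every density and temperature it is worth at least 2 clauses, and at most the number that equalizes the two annealed free energies. Both constants are optimal. In the second part we show that a vanishing energy density implies exact colorability at all smaller densities. With the recently determined K-SAT threshold, this proves that random 3-uniform hypergraphs are bicolorable up to density 1.980, inside the so-called HARD-COL phase.

## I. Introduction

A hypergraph is bicolorable if its vertices can be painted in two colors so that no hyperedge is monochromatic. A random hypergraph with $N$ vertices and $\alpha N$ hyperedges of size $K\ge3$ loses this property at a critical density $\alpha_c$. A random K-SAT formula likewise becomes unsatisfiable at a density $\alpha_{\rm SAT}$.

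We describe the two problems in a common language. Let $\sigma\in\{\pm1\}^N$. A *literal* is a uniformly random vertex $i$ with a sign $\epsilon$, and its value is $\epsilon\sigma_i$. In the *unsigned* case $\epsilon=1$, and in the *signed* case $\epsilon$ is a fair coin. Given $K$ independent literals, let $A_1$ be the set of $\sigma$ for which all are $+1$, and $A_2$ the set for which all are $-1$. A *hyperedge* forbids $A_0=A_1\cup A_2$. A *clause* forbids only one of $A_1,A_2$, chosen by a fair coin.

Thus hyperedges give bicoloring in the unsigned case and NAE-SAT in the signed case. Clauses give, respectively, monotone K-SAT and ordinary K-SAT. Everything below holds in both cases.

The Hamiltonian $\mathcal H(\sigma)$ counts violated constraints. With a Poisson number of constraints of mean $\alpha N$, we put
$$
f_N(\alpha)=\frac1N\,\mathbb E\ln Z,\qquad Z=\sum_\sigma e^{-\beta \mathcal H(\sigma)},\qquad e_N(\alpha)=\frac1N\,\mathbb E\min_\sigma\mathcal H(\sigma).
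$$
A superscript, col or sat, indicates hyperedges or clauses.

Castellani, Napolano, Ricci-Tersenghi and Zecchina [1] studied $K=3$ by the cavity method. They found a dynamical transition at $\alpha_d\simeq1.915$ and estimated $\alpha_c\simeq2.105$. They also noticed that the replica symmetric (RS) energy seems to be the same for bicoloring, K-SAT and XORSAT once $\alpha$ is rescaled, and they placed bicoloring between the other two problems. Indeed their RS solution appears at $2.3336$, half of the corresponding value $4.667$ for 3-SAT [2]. However, the RS solution is wrong in both models. We ask how much of this equivalence holds for the exact solutions.

Rigorous knowledge of $\alpha_c$ is limited for small $K$. Zakharov [3] proved that it exists and is at most the NAE-SAT threshold. For $K=3$ the second moment method gives $\alpha_c\ge3/2$ [4], and the signed threshold lies between $1.514$ and $2.215$ [5]. Spatial coupling gives the lower bound $3.67$ for the zero-energy threshold of 3-SAT, and its authors report that it also applies to NAE-SAT [6]. The corresponding density, about $1.84$, is still below $\alpha_d$. For large $K$, the NAE-SAT and K-SAT thresholds were located up to $o_K(1)$ in [7]. Recently the K-SAT threshold was determined for every $K$ [8], and shown to be the same for monotone formulas [9]. These two works do not treat bicoloring.

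We use the interpolation method [10], applied to a free energy enriched by a hierarchical Gaussian field as in the work of Guerra and Mourrat [11]. Lemma 1 is a version, with Parisi exponents, of the pinning and localization lemmas of [12]. Section VI follows the deletion argument developed for K-SAT in [13–15], with a new step that we point out there.

## II. Comparison results

For $0<\beta<\infty$ let
$$
w=1-e^{-\beta},\qquad p=2^{-K}w,\qquad \theta=\frac{\ln(1-2p)}{\ln(1-p)}>2 .
$$
At densities $\alpha$ and $\theta\alpha$ the annealed free energies $\ln2+\alpha\ln(1-2p)$ and $\ln2+\theta\alpha\ln(1-p)$ coincide. We write $\theta_K$ for the value of $\theta$ at $w=1$, so that $\theta_3=2.15441\ldots$

**Theorem 1.** *For every $K\ge3$, $\alpha>0$ and $0<\beta<\infty$, as $N\to\infty$,*
$$
f_N^{\rm sat}(\theta\alpha)-o(1)\le f_N^{\rm col}(\alpha)\le f_N^{\rm sat}(2\alpha),\tag{1}
$$
$$
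e_N^{\rm sat}(2\alpha)\le e_N^{\rm col}(\alpha)\le e_N^{\rm sat}(\theta_K\alpha)+o(1).\tag{2}
$$

Neither constant in (1) can be improved. As $\alpha\to0$ almost all constraints are isolated, so both free energies equal their annealed values to first order. Hence $\theta$ cannot be lowered. As $\alpha\to\infty$, a union bound over $\sigma$ gives $f^{\rm col}\sim-2^{1-K}\beta\alpha$ and $f^{\rm sat}\sim-2^{-K}\beta\alpha$. Hence 2 cannot be raised.

**Theorem 2.** *If $e_N^{\rm col}(\alpha)\to0$, then at every smaller density all hyperedges can be satisfied with high probability.*

The proofs of these two theorems are self-contained. To obtain numbers we use the following input from two recent preprints.

**Input** ([8, Theorem 1.1] and [9, Theorem 3]). *The ground-state energy densities of ordinary and monotone random K-SAT converge to the same limit. This limit is zero for $\alpha<\alpha_{\rm SAT}$ and positive for $\alpha>\alpha_{\rm SAT}$. For $K=3$, $\alpha_{\rm SAT}=4.266784\ldots$*

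**Theorem 3.** *For every $K\ge3$, the thresholds of hypergraph bicoloring and of NAE-SAT both lie in $[\alpha_{\rm SAT}/\theta_K,\ \alpha_{\rm SAT}/2]$. In particular, for $K=3$,*
$$
1.980<\alpha_c<2.134 .
$$

The table compares the lower bound with the second moment bound. The rows $K=4,5$ use the numerical values of $\alpha_{\rm SAT}$ in [16].

| $K$ | second moment [4] | $\alpha_{\rm SAT}/\theta_K$ | $\alpha_{\rm SAT}/2$ |
|---|---|---|---|
| 3 | 1.50 | 1.98 | 2.13 |
| 4 | 4.08 | 4.80 | 4.97 |
| 5 | 9.97 | 10.39 | 10.56 |

For large $K$ we have $\theta_K=2+2^{-K}+O(4^{-K})$, and $\alpha_{\rm SAT}=2^K\ln2-\frac{1+\ln2}2+o_K(1)$ by [7]. Our lower bound becomes $2^{K-1}\ln2-\frac{\ln2}2-\frac14+o_K(1)$, which is the NAE-SAT threshold found in [7]. It is therefore tight up to $o_K(1)$.

## III. The cost of a constraint

### A. Interpolation

Let $\Psi$ be a functional of the Hamiltonian. Given $K$ new literals, define the *costs*
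$$
c^i=\Psi(\mathcal H)-\Psi(\mathcal H+\mathbf 1_{A_i}),\qquad i=0,1,2 .
$$
In our applications they lie in $[0,\beta]$. Let $\mathcal H_t$ contain independent Poisson numbers of hyperedges and of clauses, with means $t\alpha N$ and $(1-t)b\alpha N$. Differentiating the Poisson weights gives
$$
\frac{d}{dt}\,\mathbb E\Psi(\mathcal H_t)=\alpha N\;\mathbb E\Big[\frac b2(c^1+c^2)-c^0\Big].\tag{3}
$$

### B. The factor two

Take $\Psi=\ln Z$, and let $P^i$ be $w$ times the Gibbs probability of $A_i$. Then
$$
e^{-c^0}=1-P^1-P^2\le(1-P^1)(1-P^2)=e^{-c^1-c^2}.
$$
Equation (3) with $b=2$ gives the upper bound in (1).

For the lower bound we would like $c^0\le\frac\theta2(c^1+c^2)$ on average. Equality holds when the $K$ spins are independent and unbiased, but for a general Gibbs measure the inequality is false. Suppose that the measure is uniform on a balanced $\sigma$ and on $-\sigma$. A hyperedge then costs $2^{1-K}\beta$ on average, and a clause less than $2^{1-K}\ln2$. We therefore replace $\ln Z$ by a nearby functional.

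## IV. The comparison with broken replica symmetry

### A. A hierarchical field

Fix $x_0\in(0,1)$ and an integer $J\geq1$, and put $x_j=x_0+j(1-x_0)/J$. For $h\in\mathbb R^N$ define
$$
\Phi_J(h)=\ln\sum_\sigma e^{-\beta\mathcal H(\sigma)+h\cdot\sigma},\qquad
\Phi_j(h)=\frac1{x_j}\ln\mathbb E_\xi\, e^{x_j\Phi_{j+1}(h+\xi)},
$$
where $\xi$ is a centered Gaussian vector of covariance $I/N$. From now on $\Psi(\mathcal H)=\Phi_0(0)$.

By Jensen's inequality, $\Psi$ lies between $\mathbb E\Phi_J(\zeta)$ and $\ln\mathbb Ee^{\Phi_J(\zeta)}$, where $\zeta$ is Gaussian of covariance $JI/N$. Since $\Phi_J$ is convex,
$$
\ln Z\le\Psi(\mathcal H)\le\ln Z+J/2.\tag{4}
$$

For fixed $\mathcal H$ the recursion defines a Markov chain. It starts at $h_0=0$, and the step $\xi=h_{j+1}-h_j$ has the Gaussian law reweighted by $e^{x_j[\Phi_{j+1}(h_j+\xi)-\Phi_j(h_j)]}$. At the end $\sigma$ is drawn from the Gibbs measure in the field $h_J$. We write $\mathsf E_j,\mathsf P_j,\operatorname{Cov}_j$ for averages conditional on $h_j$, and $\mathsf E=\mathsf E_0$. Let $G_j=\operatorname{Cov}_j(\sigma)$, and let $\|\cdot\|$ be the operator norm.

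### B. Vanishing of correlations

The cavity method assumes that randomly chosen spins are independent. Along our chain this is approximately true at most levels, whatever the Hamiltonian.

**Lemma 1.** *For every $\mathcal H$, $\ \sum_{j=0}^{J-1}\mathsf E\|G_j\|^2\le2N^2/x_0^2$.*

*Proof.* The functions $\Phi_j$ are smooth with bounded derivatives. Put $m_j=\nabla\Phi_j(h_j)$, $D_j=\nabla^2\Phi_j(h_j)$ and $V_j=\operatorname{Cov}_j(m_{j+1})$. Differentiating the recursion shows that $m_j=\mathsf E_j\sigma$ and
$$
D_j=\mathsf E_jD_{j+1}+x_jV_j .
$$
Also $G_j=\mathsf E_jG_{j+1}+V_j$ and $D_J=G_J$. Hence $x_0G_j\preceq D_j\preceq G_j\preceq NI$.

The density of $h_{j+1}$ depends on $h_j$ only through the factor $e^{Nh_j\cdot h_{j+1}}$ and the normalization. Differentiating an average with respect to $h_j$ therefore gives $N$ times a covariance with $h_{j+1}$. We apply this to the identities $\mathsf E_jm_{j+1}=m_j$ and $\mathsf E_jh_{j+1}=h_j+x_jm_j/N$, and get
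$$
D_j=N\operatorname{Cov}_j(m_{j+1},h_{j+1}),\qquad N\operatorname{Cov}_j(h_{j+1})=I+x_jD_j/N\preceq2I .
$$
For a scalar $F$ and a random vector $Y$, the Cauchy–Schwarz inequality gives
$$
|\operatorname{Cov}(F,Y)|^2\le\operatorname{Var}(F)\,\|\operatorname{Cov}(Y)\|.\tag{5}
$$
Applying (5) to each row of $D_j$, we obtain $\|D_j\|^2\le2N\operatorname{tr}V_j$. Finally $\sum_j\mathsf E\operatorname{tr}V_j\le N$, because $m_j$ is a martingale in $[-1,1]^N$. ∎

Now draw $K$ new literals, independently of the chain. At level $j$, let $q_l$ be the $\mathsf P_j$-probability that the $l$-th literal equals $+1$. Put
$$
\pi^1=\prod_lq_l,\qquad\pi^2=\prod_l(1-q_l),\qquad\delta_j=\sum_{i=1,2}|\mathsf P_j(A_i)-\pi^i| .
$$
The inequality of arithmetic and geometric means gives
$$
(\pi^1)^{1/K}+(\pi^2)^{1/K}\le1.\tag{6}
$$

Removing the literals one at a time, we bound $\delta_j$ by a sum of absolute covariances. Each is between one literal and a function of the preceding ones. By (5), the average of $\delta_j$ over the literals, which we denote by an overline, is at most $K(\|G_j\|/N)^{1/2}$. Lemma 1, Hölder's inequality and $\delta_J\le2$ now give
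$$
\frac1J\sum_{j=1}^J\mathsf E\,\overline{\delta_j}\le CJ^{-1/4}.\tag{7}
$$
In this section $C$ denotes constants depending only on $K,\beta,x_0$.

### C. Recursion for the costs

Fix the literals, and let $\Phi_j^i$ be the function $\Phi_j$ for the Hamiltonian $\mathcal H+\mathbf 1_{A_i}$. Along the chain of $\mathcal H$ define
$$
c_j^i=\Phi_j(h_j)-\Phi_j^i(h_j)\in[0,\beta],\qquad a_j^i=1-e^{-x_jc_j^i},\qquad P_j^i=w\,\mathsf P_j(A_i).
$$
The costs in (3) are the $c_0^i$. Since $e^{-x_jc_j^i}=\mathsf E_je^{-x_jc_{j+1}^i}$, we have
$$
a_J^i=P_J^i,\qquad a_j^i=\mathsf E_j\big[1-(1-a_{j+1}^i)^{x_j/x_{j+1}}\big].\tag{8}
$$
As $P_j^i$ is a martingale, backward induction gives $0\le a_j^i\le P_j^i$.

Each step of (8) consists of two operations. The first is the flow
$$
\dot a=-v(a),\qquad v(a)=-(1-a)\ln(1-a),
$$
run for the time $t_j=\ln(x_{j+1}/x_j)\le1/(Jx_0)$. The second is an average. We need a bound on $a^0$ that survives both. Define
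$$
\chi(s)=\frac{1-(1-ps)^\theta}{2p},\qquad 0\le s\le 1 .
$$
This function is increasing and concave, with $\chi(0)=0$, $\chi(1)=1$ and $s\le\chi(s)\le\theta s/2$. Consequently $P\chi(a/P)$, taken as zero when $P=0$, is jointly concave in $(a,P)$. This takes care of the average. The flow is handled by the next lemma, which we prove in Section V.

**Lemma 2.** *If $P_1,P_2\ge0$ satisfy $P_1^{1/K}+P_2^{1/K}\le w^{1/K}$, then for all $s_1,s_2\in[0,1]$,*
$$
\chi'(s_1)\,v(P_1s_1)+\chi'(s_2)\,v(P_2s_2)\le v\big(P_1\chi(s_1)+P_2\chi(s_2)\big).\tag{9}
$$

Consider the excess
$$
\mathcal E=a^0-P^1\chi(a^1/P^1)-P^2\chi(a^2/P^2).
$$
At level $J$ it is zero. Starting from level $j+1$, let the three $a^i$ follow the flow while $P^1,P^2$ stay fixed.

By (6), Lemma 2 applies to the pair $(w\pi^1,w\pi^2)$. Both sides of (9) are Lipschitz in $(P_1,P_2)$ on the triangle $P_1+P_2\le w<1$, uniformly in $s_1,s_2$. So (9) holds for $(P^1,P^2)$ up to an error $C\delta_{j+1}$. Taking $s_i=a^i/P^i$, we find
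$$
\dot{\mathcal E}\le-v(a^0)+v(a^0-\mathcal E)+C\delta_{j+1}\le C|\mathcal E|+C\delta_{j+1}.
$$
We apply Gronwall's lemma to the positive part of $\mathcal E$, and then Jensen's inequality to the average in (8). This gives
$$
(\mathcal E_j)_+\le e^{Ct_j}\,\mathsf E_j\big[(\mathcal E_{j+1})_++Ct_j\delta_{j+1}\big].
$$
Since $\sum_jt_j=\ln(1/x_0)$, iteration and (7) yield $\overline{(\mathcal E_0)_+}\le CJ^{-1/4}$.

At level zero we use $\chi(s)\le\theta s/2$ and $x_0c^i-x_0^2\beta^2/2\le a_0^i\le x_0c^i$. For every $\mathcal H$ we obtain
$$
\overline{c^0}\le\frac\theta2\,\overline{(c^1+c^2)}+\frac{x_0\beta^2}2+CJ^{-1/4}.\tag{10}
$$

### D. Free energy and energy density

Inserting (10) in (3) with $b=\theta$, and using (4), we get
$$
f_N^{\rm col}(\alpha)\ge f_N^{\rm sat}(\theta\alpha)-\frac{\alpha x_0\beta^2}2-\alpha CJ^{-1/4}-\frac J{2N}.
$$
We let $N\to\infty$, then $J\to\infty$, and then $x_0\to0$. This proves the lower bound in (1).

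In both models $-\beta e_N\le f_N\le\ln2-\beta e_N$, and $e_N$ is 1-Lipschitz in the density. Dividing (1) by $\beta$ and letting $\beta\to\infty$ gives (2). Theorem 1 is thus reduced to Lemma 2.

## V. The inequality for the flow

### A. Reduction to a quadratic form

By continuity and symmetry we may assume $0<s_i<1$ and $P_1\ge P_2>0$. The hypothesis then gives $P_2\le p$ and $P_1P_2\le p^2$. Recall that $p\le1/8$. The function
$$
\omega(z)=\frac{v(z)}z=1-\sum_{n\ge1}\frac{z^n}{n(n+1)}
$$
is a concave decreasing bijection of $[0,1]$, with $\omega'\le-1/2$.

Write $u=\chi(s)$. Direct differentiation gives $2\chi'(s)v(ps)=v(2pu)$, that is,
$$
\kappa:=\frac{s\chi'(s)}u=\frac{\omega(2pu)}{\omega(ps)}\in(0,1).
$$
Define $z=z(P,s)$ by $\omega(z)=\kappa\,\omega(Ps)$. Then $z\ge Ps$ and $z(p,s)=2pu$. Put
$$
y=Pu,\qquad\Gamma=(z-y)/u .
$$
An index $i$ denotes these quantities at $(P_i,s_i)$.

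Inequality (9) now reads $y_1\omega(z_1)+y_2\omega(z_2)\le(y_1+y_2)\,\omega(y_1+y_2)$. Since $\omega$ is concave and decreasing, it suffices to prove $y_1z_1+y_2z_2\ge(y_1+y_2)^2$. This is the same as
$$
P_1u_1^2\,\Gamma_1+P_2u_2^2\,\Gamma_2\ge2P_1P_2\,u_1u_2.\tag{11}
$$
In particular, it is enough that $\Gamma_1,\Gamma_2\ge0$ and $\Gamma_1\Gamma_2\ge P_1P_2$.

### B. A tangent bound

Let $g=-\omega/\omega'$, which is positive and decreasing on $[0,1)$. With $L=-\ln(1-z)$,
$$
g(z)=\frac{z(1-z)L}{L-z}=z(1-z)+(1-z)\Big(\int_0^1\frac{t\,dt}{1-tz}\Big)^{-1}.
$$

We claim that $g$ is convex. Let $X$ be multiplication by $t$ on $L^2([0,1],2t\,dt)$. Twice the integral above is $\langle1,(1-zX)^{-1}1\rangle$. The measure $2t\,dt$ has mean $2/3$ and variance $1/18$, so the Schur complement formula gives
$$
\langle1,(1-zX)^{-1}1\rangle^{-1}=1-\frac23z-\frac{z^2}{18}\int\frac{d\nu(t)}{1-tz}.
$$
Here $\nu$ is a probability measure on $[0,1]$, being a spectral measure of the compression of $X$ to $1^\perp$. It follows that
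$$
g(z)=2-\frac73z+\frac29z^2+\frac{z^3}9\int\frac{1-t}{1-tz}\,d\nu(t).
$$
Thus $g$ is convex, $g(0)=2$ and $g'\ge-7/3$.

Differentiating the definition of $z$, we get
$$
\partial_Pz=\frac{s\,g(z)}{g(Ps)},\qquad\partial_P^2z=\frac{s^2g(z)\,[g'(z)-g'(Ps)]}{g(Ps)^2}\ge0 .
$$
So $z$ lies above its tangent at $P=p$, which means that
$$
\Gamma\ge p-\mu(s)\,(P-p),\qquad\mu(s)=1-\frac{s\,g(2pu)}{u\,g(ps)}.\tag{12}
$$

To study $\mu$, put $\ell=-\ln(1-ps)$, so that $\theta\ell=-\ln(1-2pu)$. Let $Q(\ell)=\int_0^1te^{t\ell}dt$. Since $z/g(z)=LQ(L)$, we have
$$
1-\mu=\frac2\theta\,\frac{Q(\ell)}{Q(\theta\ell)} .
$$
The function $\ln Q$ is convex, with derivative in $(0,1)$. Hence $0<\mu<1$ and $0\le d\mu/d\ell\le\theta$. For $s_1\ge s_2$ this gives
$$
0\le\mu_1-\mu_2\le\ln\frac{1-2pu_2}{1-2pu_1}\le\frac{u_1-u_2}3.\tag{13}
$$
The largest value of $\mu$ is at $s=1$, so
$$
\mu\le1-\frac{g(2p)}{g(p)}\le\bar\mu:=\frac{7p}{6-7p}<\frac13.\tag{14}
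$$

By (12), $\Gamma_2\ge p$. If $P_1\le p$ then also $\Gamma_1\ge p$, and (11) follows. We may therefore write $P_1=p(1+m)^K$ with $0<m<1$. The hypothesis becomes $P_2\le p(1-m)^K$.

### C. The region $P_1\ge5/6$

Let $R=\big(\frac{1+m}2\big)^K$, so that $P_1\le R\le1$. We use $1-R^{1/K}\le-\frac1K\ln R$ and $-\ln R\le(1-R)/\sqrt R$ to get
$$
(1-m^2)^K\le R\Big(\frac{-4\ln R}K\Big)^K\le R\Big(\frac{-4\ln R}3\Big)^3\le\frac{64}{27}\,\frac{(1-R)^3}{\sqrt R}\le\frac{(1-P_1)^2}2.\tag{15}
$$
Since $P_1P_2\le p^2(1-m^2)^K$ and $\Gamma_2\ge p$, it suffices to prove $\Gamma_1\ge p(1-P_1)^2/2$. We drop the index 1.

With $b=-\ln(1-s)$ we have
$$
1-\chi(s)=\frac\theta2\,e^{-b}\int_0^1(1-p+pte^{-b})^{\theta-1}dt .
$$
This is an integral of log-convex functions of $b$, and so it is log-convex. Therefore $\Lambda(b)=-\ln(1-\chi(s))$ is concave, with $\Lambda(0)=0$. The resulting inequality $\Lambda\ge b\Lambda'$ is the same as $\omega(u)\ge\kappa\,\omega(s)$. As $g$ is decreasing,
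$$
\ln\frac{\omega(Ps)}{\omega(Pu)}=\int_s^u\frac{P\,dt}{g(Pt)}\le P\ln\frac{\omega(s)}{\omega(u)}\le-P\ln\kappa .
$$
Hence $\omega(z)/\omega(y)\le\kappa^{1-P}$, and in particular $z\ge y$. Since $\omega(t)/(1-t)$ is increasing,
$$
\frac{1-z}{1-y}\le\kappa^{1-P}\le1-(1-P)(1-\kappa).
$$
Finally $1-y\ge1-P$ and $1-\kappa\ge\omega(ps)-\omega(2pu)\ge pu/2$. Thus $z-y\ge(1-P)^2pu/2$, as required.

### D. The region $p<P_1<5/6$

Put $t=u_2/u_1$. By (12), inequality (11) follows from
$$
W:=P_1\big[p-\mu_1(P_1-p)\big]+P_2t^2\big[p+\mu_2(p-P_2)\big]-2P_1P_2t\ge0 .
$$
By (14), the first bracket is at least $p(6-7P_1)/(6-7p)>0$. So $W$ is positive at $P_2=0$. It is also concave in $P_2$, and we may therefore take $P_2=p(1-m)^K$. Then $P_1+P_2\ge2p$.

We first show that
$$
\big[p-\mu(P_1-p)\big]\big[p+\mu(p-P_2)\big]\ge P_1P_2\qquad\text{for }0\le\mu\le\bar\mu.\tag{16}
$$
The left side is concave in $\mu$, and (16) holds at $\mu=0$. At $\mu=\bar\mu$ it is equivalent to
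$$
6-7(P_1+P_2)\ge(6-14p)(1-m^2)^K .
$$
As functions of $m^2$, the left side here is concave and the right side is convex, and they agree at $m=0$. It is enough to check the largest $m\le1$ for which $P_1\le5/6$.

If this $m$ is 1, the right side vanishes and the left side is at least $1/6$. Otherwise $P_1=5/6$, and (15) gives $(1-m^2)^K\le1/72$, whence $P_2<1/84$. The right side is then at most $1/12$ and the left side at least $1/12$. This proves (16).

If $t\ge1$, then $\mu_2\ge\mu_1$. In this case $W\ge0$ follows from (16) with $\mu=\mu_1$ and the inequality of arithmetic and geometric means.

If $t<1$, let $W_1$ be the value of $W$ with $t$ replaced by 1 and $\mu_2$ by $\mu_1$. The same argument gives $W_1\ge0$. By (13) and (14),
$$
\mu_1-t^2\mu_2\le\tfrac13(1-t)+\tfrac13(1-t^2)\le1-t .
$$
Therefore
$$
\frac{W-W_1}{P_2}=2P_1(1-t)-p(1-t^2)-(p-P_2)(\mu_1-t^2\mu_2)\ge(1-t)(2P_1+P_2-3p)\ge0 .
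$$
This proves Lemma 2, and with it Theorem 1. ∎

## VI. From zero energy to perfect colorings

A coloring with $r$ violated hyperedges becomes perfect after deleting at most $r$ vertices. Following [14,15], we show that $o(N)$ deletions postpone the loss of colorability by only $o(N)$ hyperedges.

In K-SAT the two values of a variable are obstructed by independent sets of clauses, and those proofs use this independence. In bicoloring the same hyperedges obstruct both colors. Lemma 4 supplies a replacement.

### A. Short constraints

A *word* gives each vertex a value in $\{+,-,*\}$, and is not made of stars only. A star marks a deleted vertex and satisfies every constraint containing that vertex. A family of constraints *kills* a set $S$ of words if no word of $S$ satisfies them all.

Let $T(S)$ be the number of successive random hyperedges needed to kill $S$, with $T(\emptyset)=0$. Put
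$$
\tau(S)=\mathbb E\,T(S)<\infty,\qquad\tau_n(S)=\mathbb E\min(T(S),n).
$$
A *short hyperedge* is a random hyperedge with $K-1$ literals. A *short clause* forbids $K-1$ random literals from all taking one prescribed value. In this section constants depend only on $K$ and $\alpha$. The next lemma adapts Carenini's replacement of short clauses by full ones (see [13,15]).

**Lemma 3.** *For every $S$ and every integer $n\ge1$, imposing a short hyperedge lowers $\tau_n(S)$ by at most $Cn^{1/2}$ on average. Imposing a short clause lowers it by at most $Cn^{1/3}$ on average.*

*Proof.* Let $S'$ be a nonempty set of words. Let $q$ be the probability that the short constraint kills $S'$, and $q'$ the probability that a full hyperedge does.

Consider the literals that are never starred in $S'$, and call two of them equivalent if they agree in every word. Let $\rho_c$ be the probabilities of the classes, so that $q'=\sum_c\rho_c^K$. For a short hyperedge $q=\sum_c\rho_c^{K-1}$, and Cauchy–Schwarz gives $q'\ge q^2$. For a short clause, $q$ is zero or equals $\rho_c^{K-1}$ for a single class, so $q'\ge q^{3/2}$. Write $\gamma=2$ or $\gamma=3/2$ accordingly.

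For every integer $L\ge1$ we have
$$
q\le1-(1-q^\gamma)^L+CL^{-1/(\gamma-1)} .
$$
This is clear if $Lq^{\gamma-1}\le2$ or $q>1/2$. In the remaining case it follows from $1-e^{-2q}\ge q$.

Apply this to the set $S'$ that remains of $S$ after $t$ hyperedges. The probability of surviving the short constraint together with $t$ hyperedges is then at least $\mathbb P(T(S)>t+L)-CL^{-1/(\gamma-1)}$. Summing over $0\le t<n$ bounds the mean decrease of $\tau_n$ by $L+CnL^{-1/(\gamma-1)}$. Take $L=\lceil n^{1-1/\gamma}\rceil$. ∎

### B. Adding one vertex

Attach a new vertex by $d$ hyperedges. Each consists of one literal of the new vertex and $K-1$ random literals of the old vertices. We call $S$ *blocked* if no word of $S$ satisfies these hyperedges with either color on the new vertex.

**Lemma 4.** *Let $S$ be nonempty and invariant under exchange of the colors, and let $\tau=\tau(S)$. Then $S$ is blocked with probability at most $Cd^4\tau^{-7/6}$. If we also attach one arbitrary hyperedge containing the new vertex and some old vertex, the probability is at most $Cd^2\tau^{-1/2}$.*

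*Proof.* The case $d=0$ is trivial. Put $n=\lceil2\tau\rceil$. Since $\tau\le\tau_n(S)+\mathbb P(T(S)>n)\,\tau$, Markov's inequality gives $\tau_n(S)\ge\tau/2$. Call a constraint *bad* if it lowers the current value of $\tau_n$ by at least $\tau/(2d)$. A sequence of at most $d$ constraints, none of them bad, cannot kill $S$.

Reveal the $d$ hyperedges in order, and impose the short hyperedge formed by the old literals of each. Stop just before the first bad one. By Lemma 3 and Markov's inequality, we stop with probability at most $Cd^2\tau^{-1/2}$.

If we never stop, some word satisfies all $d$ hyperedges whatever the color of the new vertex. That color can then be chosen to satisfy the extra hyperedge. This proves the second claim.

Suppose that we stop with current set $S'$, which is still symmetric. Give the new vertex the color $+$. Let $S''$ consist of the words of $S'$ in which the first old literal of the offending hyperedge differs in value from its new literal. These words satisfy that hyperedge. Moreover $S''\cup(-S'')=S'$, so $\tau_n(S'')=\tau_n(S')$.

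The remaining hyperedges now act as independent short clauses, which we impose on $S''$. For $S$ to be blocked, one of them must be bad. By Lemma 3 this has conditional probability at most $Cd^2\tau^{-2/3}$. Multiplying the two probabilities proves the first claim. ∎

### C. Deleting few vertices

We now prove Theorem 2. Let hyperedges arrive as a Poisson process of rate one, and fix $1\le r\le N-2$. Call a word *$j$-admissible* if it has at most $r$ stars, all in $\{1,\dots,j\}$. Let $T_j$ be the first time at which the $j$-admissible words are killed, capped at $\alpha N$. Put $\Delta_j=T_j-T_{j-1}\ge0$.

If $\Delta_j>0$, then vertex $j$ is starred in every $j$-admissible word alive just before $T_j$. At most $r$ vertices have this property, and the vertices $1,\dots,j$ play symmetric roles in its definition. Hence
$$
\mathbb P(\Delta_j>0)\le r/j.\tag{17}
$$

Next we bound the tail of $\Delta_j$. Consider the $(j-1)$-admissible words on the vertices other than $j$. Let $S_t$ be the set of those that satisfy all hyperedges avoiding $j$ that arrive by time $t$. This set is symmetric, and it is nonempty for $t<T_j$. If $T_{j-1}\le t<\alpha N$, it is blocked by the hyperedges through $j$ that arrive in $[0,\alpha N]$. So for every $B>0$,
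$$
(\Delta_j-B)_+\le\int_0^{\alpha N}\mathbf 1\{S_t\text{ is blocked}\}\,\mathbf 1\{S_{t+B}\ne\emptyset\}\,dt.\tag{18}
$$

The hyperedges through $j$ are independent of the process $(S_t)$. The number of those containing $j$ exactly once is Poisson with bounded mean. With probability $O(N^{-1})$ some hyperedge repeats $j$. With probability $O(N^{-2})$ two hyperedges do so, or one contains no other vertex.

Condition on a nonempty $S_t$, and write $\tau=\tau(S_t)\ge1$. By Lemma 4, the first event in (18) has probability at most
$$
C\big(\tau^{-7/6}+N^{-1}\tau^{-1/2}+N^{-2}\big)\le C'\big(\tau^{-7/6}+N^{-7/4}\big).
$$
For large $N$, hyperedges avoiding $j$ arrive at rate at least $1/2$. The second event in (18) therefore has probability at most $\min(1,2\tau/B)$, and it is conditionally independent of the first.

By the strong Markov property, the expected time spent with $0<\tau(S_t)<2^{l+1}$ is at most $2^{l+2}$. Splitting (18) into dyadic ranges of $\tau$, we obtain
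$$
\mathbb E(\Delta_j-B)_+\le C\sum_{l\ge0}2^{-l/6}\min(1,2^l/B)+CN^{-3/4}\le C'\big(B^{-1/6}+N^{-3/4}\big).
$$
By (17), $\mathbb E\Delta_j\le Br/j+\mathbb E(\Delta_j-B)_+$. We choose $B=(j/r)^{6/7}$ and sum over $j$, which gives
$$
\mathbb E(T_N-T_0)\le CN\,(r/N)^{1/7}.\tag{19}
$$

Suppose that $e_N^{\rm col}(\alpha)\to0$. We can then choose $r=o(N)$ so that, with high probability, some coloring violates at most $r$ hyperedges at time $\alpha N$. On this event $T_N=\alpha N$. By (19), $T_0/N\to\alpha$ in probability. The hypergraph is colorable at all times before $T_0$, so Theorem 2 follows. ∎

### D. Location of the transition

The usual models have exactly $\lfloor\alpha N\rfloor$ distinct constraints, each on distinct vertices. They can be coupled with ours so as to differ in $O(\sqrt N)$ constraints on average. Their energy densities therefore agree with ours up to $o(1)$.

Let $\alpha<\alpha'<\alpha''<\alpha_{\rm SAT}/\theta_K$. The Input and (2) give $e_N^{\rm col}(\alpha'')\to0$. By Theorem 2, our hypergraph of density $\alpha'$ is colorable with high probability. With high probability it contains a uniform simple hypergraph with $\lfloor\alpha N\rfloor$ hyperedges, which is then colorable too.

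If $\alpha>\alpha_{\rm SAT}/2$, the Input and (2) give $\liminf e_N^{\rm col}(\alpha)>0$. One hyperedge changes the ground-state energy by at most one. By the bounded differences inequality, this energy is of order $N$ with high probability. This proves Theorem 3. ∎

## VII. Conclusions

The equivalence between bicoloring and K-SAT suggested by the RS equations holds for the exact solutions, up to a rescaling of the density by a factor between $2$ and $\theta_K$. The proof makes no assumption on the number of steps of replica symmetry breaking.

For 3-uniform hypergraphs, using [8,9], we obtain the following picture:

- for $\alpha\le1.980$, perfect colorings exist with high probability;
- this range goes beyond the numerical value $\alpha_d\simeq1.915$ of [1], and covers about a third of the HARD-COL region described there;
- for $\alpha\ge2.134$, with high probability every coloring violates a positive fraction of the hyperedges.

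The intermediate position of bicoloring also takes a precise form. The 3-XORSAT threshold is $0.918$ [17]. If we multiply each threshold by the fraction of assignments that one constraint forbids, we get $0.459$ for XORSAT and $0.533$ for SAT. If instead we divide each threshold by its first moment bound, the order is reversed: we get $0.918$ for XORSAT and $0.822$ for SAT. By Theorem 3, bicoloring lies between the two on both scales.

Our argument does not determine $\alpha_c$, and it does not construct the colorings. A natural next step is to ask whether an algorithm that solves random 3-SAT at density $\theta_3\alpha$ can be turned into one that bicolors random hypergraphs at density $\alpha$.
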